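\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}_{\mathrm{cal}}}
\newcommand{\epic}{\texttt{EPICSCORE}}

\title{Conditional Coverage of \epic: A Proof by Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \epic\ method of Cabezas, Santos, Ramos and Izbicki passes a conformal
score through its posterior predictive distribution function. Its main theorem
states that coverage conditional on the features tends to the nominal level.
Existing proofs of this and closely related results study the calibrated
cutoff or the law of the transformed score. We give a short proof that studies
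neither. All estimation error is moved onto the test point, where it becomes a
shift of a single uniform variable. The proof uses only the probability
integral transform and the symmetry of ranks. It allows ties and discontinuous
predictive distributions, and it yields a finite-sample bound with an optimal
constant.
\end{abstract}

\section{Introduction}

A split conformal region covers a new response with a prescribed probability,
on average over the features \citep{vovk2005}. Without assumptions on the
data, no informative method can promise the same at each feature value
\citep{lei2014}. A common remedy is to transform the nonconformity score by an
estimate of its conditional cumulative distribution function (CDF), so that it
has nearly the same law everywhere.

\citet{cabezas2025} take this estimate to be a Bayesian predictive CDF and
call the result \epic. Its marginal coverage is the general split conformal
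guarantee. Their main result, Theorem~2 of their paper, is that its conditional
coverage tends to $1-\alpha$ when the predictive CDF is uniformly consistent.

We prove that theorem from one observation. Coverage depends only on how many
calibration scores lie below the test score. If every score moves by at most
$\Delta$, this count stays between the counts obtained by moving the test
score alone by $-2\Delta$ and by $2\Delta$. Under the true CDF the test score
is uniform, and shifting a uniform variable by $2\Delta$ changes any
probability by at most $2\Delta$.

\subsection{Novelty}

Our contribution is the proof, which consists of one chain of implications and
one translated integral (Appendix~\ref{sec:proofs}). It needs no limit or
moment of an empirical quantile, no law of large numbers, and no comparison
between conditional and marginal score distributions. Both sides of the
coverage bound come from the same line, and ties need no separate treatment.
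The last point matters for \epic, whose Monte Carlo implementations use step
functions as predictive CDFs.

\subsection{Relation to Other Work}

Conformal scores built from conditional CDFs appear in
\citet{chernozhukov2021}, \citet{izbicki2022} and \citet{dheur2025}. The first
of these compares estimated and oracle scores through the convergence of their
empirical CDFs.

\citet{cabezas2025} restrict to an event on which the predictive CDF is
accurate, show that the estimated and oracle cutoffs are close there, and
convert this into a coverage estimate. They then take two successive limits.
The second relies on the convergence of the oracle cutoff, quoted from
\citet[Lemma~2]{dheur2025}. We keep their pairing of each score with its oracle
version, and our $2\Delta$ corresponds to their $2\varepsilon$. The remaining
steps are no longer needed.

The closest later results we know are two finite-sample bounds for i.i.d.\
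data. \citet[Theorem~4.4]{zou2026} treat a two-sided variant of the method.
They compare the conditional law of the transformed score with the uniform
law, average over the features to control its marginal law, and appeal to the
theory of order statistics for the expected cutoffs.
\citet[Theorem~2]{laplante2026} bounds the gap between conditional and marginal
coverage in two steps. His Lemma~1 reduces the gap to a Kolmogorov distance
between the conditional and marginal laws of the transformed score. His Lemma~2
bounds that distance by the estimation error, for continuous estimated CDFs.
Reaching $1-\alpha$ takes a third step, the two-sided marginal guarantee, whose
upper half assumes there are no ties. Thus the form of our bound is already
known. Both papers measure the error locally rather than uniformly, and
Proposition~\ref{prop:local} shows that our argument can do so too.

The ingredients we use are classical. Uniformity of ranks underlies conformal
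prediction \citep{vovk2005}, and its integral form goes back to
\citet{bayes1763}. \citet[Section~1.2]{laplante2026} notes that it survives
conditioning on the features when the score is exactly independent of them.
Bounded perturbations are absorbed into a margin in work on stability and
robustness \citep{barber2021,aolaritei2025}. For a nearest-neighbor method,
\citet[Section~4.3]{bugni2026} transfer coverage from an ideal experiment
without approximating a quantile.

\section{Methodology}

\subsection{Review of \epic}

Fix $\alpha\in(0,1)$. We condition on the training set throughout, so the
nonconformity score $s(\x,y)$ is a fixed function. A Bayesian model specifies
conditional CDFs $F(\cdot\mid\x,\theta)$ for the score and a prior on $\theta$.

The calibration set $\Dcal$ has two parts. The features and scores of the
first part form a dataset $D$, which determines the predictive CDF
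$F(\cdot\mid\x,D)$ and the transformed score
\[
s'(\x,y)=F\bigl(s(\x,y)\mid\x,D\bigr).
\]
The second part is $(\X_1,Y_1),\dots,(\X_m,Y_m)$. Let $t$ be the $k$th smallest
of its transformed scores, with $t=\infty$ if $k=m+1$. The prediction region is
\[
R(\x)=\{y: s'(\x,y)\le t\}.
\]
The empirical quantile corresponds to $k=\lceil m(1-\alpha)\rceil$, and its
usual conformal correction to $k=\lceil(m+1)(1-\alpha)\rceil$. We allow either
choice. Both satisfy
\begin{equation}\label{eq:round}
\left|\frac{k}{m+1}-(1-\alpha)\right|\le\frac1{m+1}.
\end{equation}

\subsection{Our Approach: Counting Scores}

Write $(\X,Y)=(\X_0,Y_0)$ for the test point and $\theta^*$ for the true
parameter. For $i=0,\dots,m$, define the transformed and oracle scores
\[
V_i=s'(\X_i,Y_i),\qquad U_i=F\bigl(s(\X_i,Y_i)\mid\X_i,\theta^*\bigr).
\]
Then $|V_i-U_i|\le\Delta$, where
\[
\Delta=\sup_{s,\x}\bigl|F(s\mid\x,D)-F(s\mid\x,\theta^*)\bigr|\in[0,1]
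\]
is a function of $D$. The inequality $t<V_0$ says that at least $k$
calibration scores lie strictly below $V_0$. Hence, with or without ties,
\begin{equation}\label{eq:count}
Y\in R(\X)\iff \#\{1\le i\le m: V_i<V_0\}<k.
\end{equation}
From here on the cutoff plays no role.

\section{Theory}

Throughout, calling $\theta^*$ the true parameter means the following.
\begin{itemize}
\item[(T)] Given $\X$ and $\Dcal$, the score $s(\X,Y)$ has the CDF
$F(\cdot\mid\X,\theta^*)$, which is continuous.
\end{itemize}
This makes the setting of \citet{cabezas2025} explicit. Their model treats the
data points as independent given the parameter, and their proof uses that the
oracle test score is uniform given the features and independent of the
calibration data. Their theorem is false if continuity, or the conditioning on
$\Dcal$, is removed from (T); see Appendix~\ref{sec:examples}.

We begin with a finite-sample statement. All proofs are in
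Appendix~\ref{sec:proofs}.

\begin{thm}\label{thm:finite}
If the data are exchangeable, then
\[
\left|\P\bigl(Y\in R(\X)\mid\X=\x,D\bigr)-\frac{k}{m+1}\right|\le2\Delta.
\]
\end{thm}

As usual, conditional statements hold almost surely. For independent data they
hold at every $\x$, with the test score drawn from $F(\cdot\mid\x,\theta^*)$.
The constant $2$ cannot be lowered (Appendix~\ref{sec:examples}).

For the limit we use the consistency assumption of \citet{cabezas2025}.

\begin{Assumption}\label{ass}
For every $\varepsilon>0$, $\P(\Delta>\varepsilon)\to0$ as $|D|\to\infty$.
\end{Assumption}

As in the original proof, this probability is over $D$ with the test features
held at $\X=\x$. Under the independence in their model it equals the
unconditional probability. Also as in that proof, $|\Dcal|\to\infty$ means that
both $|D|$ and $m$ tend to infinity.

\begin{thm}[{\citealp[Theorem~2]{cabezas2025}}]\label{thm:main}
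If the data are exchangeable and Assumption~\ref{ass} holds, then
\[
\lim_{|\Dcal|\to\infty}\P\bigl(Y\in R(\X)\mid\X=\x\bigr)=1-\alpha.
\]
\end{thm}

The proof gives the explicit bound
\begin{equation}\label{eq:rate}
\bigl|\P\bigl(Y\in R(\X)\mid\X=\x\bigr)-(1-\alpha)\bigr|
\le2\,\E[\Delta\mid\X=\x]+\frac1{m+1}.
\end{equation}
So the two parts of $\Dcal$ may grow at any relative rate, and the convergence
is uniform in $\x$ when $D$ is independent of $\X$. If they are dependent and
Assumption~\ref{ass} is only known unconditionally, averaging \eqref{eq:rate}
over $\x$ still gives convergence in $L^1$.

For i.i.d.\ data, the same argument needs accuracy only at $\x$ and on average.
This refinement is not used for Theorem~\ref{thm:main}.

\begin{prop}\label{prop:local}
Let $e(\x)=\sup_s|F(s\mid\x,D)-F(s\mid\x,\theta^*)|$ and
$\bar e=\E[e(\X)\mid D]$. If the data are i.i.d., then
Theorem~\ref{thm:finite} holds with $e(\x)+\bar e$ in place of $2\Delta$.
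\end{prop}

This is the error term of \citet[Theorem~2]{laplante2026}. Here the bound is
centered at $k/(m+1)$, and continuity is required of the true CDF instead of
the estimate.

\section{Final Remarks}

The conditional coverage of \epic\ follows from the symmetry of ranks that also
gives its marginal coverage. For the oracle scores this symmetry is exact even
given the features, and estimation costs at most a shift of the test score. The
Bayesian origin of $F(\cdot\mid\x,D)$ is never used, so the results hold for
any estimate of the conditional CDF fitted on $D$.

\begin{thebibliography}{99}

\bibitem[Aolaritei et~al.(2025)]{aolaritei2025}
L.~Aolaritei, Z.~O. Wang, J.~Zhu, M.~I. Jordan, and Y.~Marzouk.
Conformal prediction under L\'evy--Prokhorov distribution shifts: Robustness to
local and global perturbations. arXiv:2502.14105, 2025.

\bibitem[Barber et~al.(2021)]{barber2021}
R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani.
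Predictive inference with the jackknife+.
\emph{Annals of Statistics}, 49(1):486--507, 2021.

\bibitem[Bayes(1763)]{bayes1763}
T.~Bayes. An essay towards solving a problem in the doctrine of chances.
\emph{Philosophical Transactions of the Royal Society}, 53:370--418, 1763.

\bibitem[Bugni et~al.(2026)]{bugni2026}
F.~A. Bugni, I.~A. Canay, and D.~Kim.
Approximating an ideal experiment with induced order statistics.
arXiv:2603.07255, 2026.

\bibitem[Cabezas et~al.(2025)]{cabezas2025}
L.~M.~C. Cabezas, V.~S. Santos, T.~R. Ramos, and R.~Izbicki.
Epistemic uncertainty in conformal scores: A unified approach.
In \emph{Uncertainty in Artificial Intelligence}, 2025. arXiv:2502.06995.

\bibitem[Chernozhukov et~al.(2021)]{chernozhukov2021}
V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu.
Distributional conformal prediction.
\emph{Proceedings of the National Academy of Sciences}, 118(48), 2021.

\bibitem[Dheur et~al.(2025)]{dheur2025}
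V.~Dheur, M.~Fontana, Y.~Estievenart, N.~Desobry, and S.~Ben Taieb.
A unified comparative study with generalized conformity scores for multi-output
conformal regression.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2501.10533.

\bibitem[Izbicki et~al.(2022)]{izbicki2022}
R.~Izbicki, G.~Shimizu, and R.~B. Stern.
CD-split and HPD-split: Efficient conformal regions in high dimensions.
\emph{Journal of Machine Learning Research}, 23(87):1--32, 2022.

\bibitem[Laplante(2026)]{laplante2026}
F.~Laplante. A post-processing conformal prediction approach for conditional
coverage via pivotal scores. arXiv:2605.25852, 2026.

\bibitem[Lei and Wasserman(2014)]{lei2014}
J.~Lei and L.~Wasserman.
Distribution-free prediction bands for non-parametric regression.
\emph{Journal of the Royal Statistical Society, Series B}, 76(1):71--96, 2014.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
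\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Zou et~al.(2026)]{zou2026}
R.~Zou, W.~Zhu, and B.~Nan.
Conformalized percentile interval: Finite sample validity and improved
conditional performance. arXiv:2605.03233, 2026.

\end{thebibliography}

\appendix

\section{Technical Details for the Examples}\label{sec:examples}

These examples are not used in the proofs. In each, $s(\x,y)=y$ and the prior
is a point mass, so the predictive CDF does not depend on $D$.

\paragraph{Continuity is needed.}
Let $Y=0$ always, and let the predictive CDF be the true one. Then $\Delta=0$,
every transformed score equals $1$, and the coverage is $1$.

\paragraph{Conditioning on $\Dcal$ is needed.}
\citet[Section~1.2]{laplante2026} warns that exchangeability alone does not
preserve uniform ranks given the features. Here is an explicit instance. Take
independent variables $Z$ uniform on $\{0,1,2\}$, $X_i$ uniform on $\{0,1\}$,
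and $W_i$ uniform on $(0,1)$. Set
\[
Y_i=\frac{((Z+X_i)\bmod 3)+W_i}{3}.
\]
The pairs are exchangeable and $Y_i$ is uniform given $X_i$, so the uniform
predictive CDF has $\Delta=0$. Let $\alpha=1/2$ and condition on $X_0=0$. By
the law of large numbers, the fraction of calibration scores below the test
score tends to $W_0/2<1/2$ if $Z\in\{0,1\}$, and to $(1+W_0)/2>1/2$ if $Z=2$.
By \eqref{eq:count}, the conditional coverage tends to $2/3$ instead of $1/2$.

\paragraph{The constant $2$ is optimal.}
Fix $1\le k\le m$ and $0<d<1/2$. Take i.i.d.\ data with
$X\sim\mathrm{Bernoulli}(\eta)$ and $Y$ uniform on $(0,1)$, independent of $X$.
Let the predictive law be uniform on $[d,1+d]$ at $x=0$ and on $[-d,1-d]$ at
$x=1$, so that $\Delta=d$. Condition on $X_0=1$. With probability $(1-\eta)^m$
we have $X_1=\dots=X_m=0$, and then $V_i<V_0$ exactly when $U_i<U_0+2d$.
With $h$ as in \eqref{eq:h} below, which vanishes on $[1,\infty)$, the coverage
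tends as $\eta\to0$ to
\[
\int_{2d}^{1+2d}h=\frac{k}{m+1}-\int_0^{2d}h.
\]
Since $h(w)\to1$ as $w\downarrow0$, the last integral is $2d+o(d)$ as $d\to0$.

\section{Proofs}\label{sec:proofs}

We use the probability integral transform: if $S$ has a continuous CDF $G$,
then $G(S)$ is uniform on $(0,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By (T) and exchangeability, each $U_i$ is uniform given $\X_i$ and all the
other data points. So, after conditioning on $\X=\x$ and $D$, the variables
$U_0,\dots,U_m$ are independent uniforms and $\Delta$ is a constant. For
$w\in\mathbb{R}$, put
\begin{equation}\label{eq:h}
h(w)=\P(\text{fewer than $k$ of $U_1,\dots,U_m$ lie below $w$}).
\end{equation}
Then $\int_0^1h$ is the probability that $U_0$ is among the $k$ smallest of
$U_0,\dots,U_m$, which is $k/(m+1)$ by symmetry.

Since $|V_i-U_i|\le\Delta$ for all $i$,
\[
U_i<U_0-2\Delta\ \Longrightarrow\ V_i<V_0\ \Longrightarrow\ U_i<U_0+2\Delta.
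\]
Inserting this in \eqref{eq:count} and integrating over $U_0$ gives
\begin{equation}\label{eq:sandwich}
\int_0^1h(u+2\Delta)\,du\ \le\ \P\bigl(Y\in R(\X)\mid\X=\x,D\bigr)
\ \le\ \int_0^1h(u-2\Delta)\,du.
\end{equation}
Translating $[0,1]$ by $\pm2\Delta$ adds one piece and removes another, each of
length at most $2\Delta$. As $0\le h\le1$, both integrals are within $2\Delta$
of $\int_0^1h=k/(m+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Average Theorem~\ref{thm:finite} over $D$ given $\X=\x$ and use
\eqref{eq:round} to obtain \eqref{eq:rate}. Its right side tends to zero,
because $m\to\infty$ and the bounded variable $\Delta$ tends to zero in
probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Condition on $\X=\x$ and $D$, and put $\delta=e(\x)+\bar e$. Given $\X_1$, the
variable $V_1$ is within $e(\X_1)$ of the uniform variable $U_1$. Hence
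$|\P(V_1<v)-v|\le\bar e$ for all $v\in[0,1]$. Given the test point, the events
$\{V_i<V_0\}$ are therefore independent, with a common probability $p$ such that
\[
|p-U_0|\le|p-V_0|+|V_0-U_0|\le\delta.
\]
The events $\{U_i<w\}$ in \eqref{eq:h} are likewise independent with
probability $w\in[0,1]$, so the coverage probability given the test point is
$h(p)$. Since $h$ is nonincreasing, \eqref{eq:sandwich} holds with $\delta$ in
place of $2\Delta$, and the proof ends as for Theorem~\ref{thm:finite}.
\end{proof}

\end{document}
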